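\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\glo}{g_{\mathrm{lo}}}
\newcommand{\ghi}{g_{\mathrm{hi}}}

\title{A Robustness Dichotomy for Selective\\ State Space Models at Every Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A recurrent model that reads a stream should tolerate small errors in its timescales,
however long the stream becomes. Humphries and Midgley proved that a scalar cell of Mamba does.
Newer layers mix their state through matrices that do not commute. In this paper, we determine
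exactly which layers admit such a bound. We allow any dimension and any finitely many transitions
that are analytic in their parameters and equal the identity at zero timescale. The parameters
range over a compact box, and the state is assumed to stay bounded. There are two cases. Suppose
that the eigenvalue $1$ of the products of transitions is uniformly isolated, with a multiplicity
that depends only on which tokens occur. Then a perturbation of size $\rho$ moves the state by
$O(\rho)$ at every length. Otherwise, for every large $L$, a perturbation of size $O(1/\log L)$
moves it by a constant within $L$ steps. The sensitivity of a layer is thus either bounded or at
least logarithmic in the length, and a layer of dimension two attains the logarithm. The key
observation is that random changes of the timescales can imitate the deletion of tokens exactly.
For convex steps, which include the Mamba cell and the delta rule, the same criterion decides the
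question with no lower bound on the timescale. In the first case, inputs of polylogarithmic length
in $1/\varepsilon$ determine the worst case over all lengths to within $\varepsilon\rho$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A selective state space model such as Mamba \cite{gu} computes a timescale from each input and
uses it to update a state. On a stream, this update is repeated without end. A small error in
every timescale may then fade, or it may build up until the state is wrong. We ask which layers
behave in which way.

The closest result we know of is the cell theorem of Humphries and Midgley \cite{hm}. It concerns
the scalar recurrence $h_t = e^{-\lambda\Delta_t}h_{t-1} + (1 - e^{-\lambda\Delta_t})c_t$ with
bounded $c_t$. If every timescale $\Delta_t$ changes by at most a factor $e^{\rho}$, the state
changes by $O(\rho)$ at every length. Unlike the earlier bound of Cao et al.\ \cite{cao}, this
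needs no floor, that is, no positive lower bound on the timescale. The proof compares the error
made in one step with the contraction of the same step. It applies to diagonal layers with real
transitions. In a layer such as DeltaNet \cite{deltanet}, a step contracts only some directions,
the directions depend on the token, and one step can move an error to where the next does not damp
it.

Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for layers of any
dimension. The condition concerns the products of the transitions along all inputs. The
multiplicity of their eigenvalue $1$ must depend only on the set of tokens read, and their other
eigenvalues must stay a fixed distance away from $1$. We call this the spectral condition. If it
holds, a perturbation of size $\rho$ changes the product by at most $C\rho$ at every length. If it
fails, then for every large $L$ a perturbation of size $C/\log L$ changes some product of at most
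$L$ steps by more than $1/2$. No layer is uniformly continuous over all lengths without being
Lipschitz, and no layer has a sensitivity that grows like $\log\log L$ or $\sqrt{\log L}$. We assume
no positivity, commutativity or quadratic Lyapunov function.

The harder half is necessity. We show that in a robust layer, deleting tokens cannot destroy
directions that a product nearly fixes. A token is deleted by setting its timescale to zero, which
is not a small perturbation and is ruled out by a floor. However, the nearly fixed directions are
detected by a nonnegative polynomial in the product. On such polynomials, drawing the timescales at
random from the allowed range has exactly the same average effect as deleting a random fraction of
the tokens and redrawing the rest (Lemma~\ref{lem:thin}). Repeating this removes a factor of
logarithmic length at a small cost, and an induction on the set of tokens extends it to long
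factors.

Theorem~\ref{thm:main} takes the parameters from a compact box. For convex steps, which average
the state with an affine function of the state, we show that removing the floor does not change
the worst case for small perturbations (Proposition~\ref{prop:floor}). The spectral condition
therefore also decides which of these layers have a bound without a floor. This recovers the cell
theorem up to its constant. It also covers the delta rule with finitely many keys and values, even
with no forgetting. In contrast, two cells that can read each other's state may already fail the
condition, with a sensitivity of order exactly $\log L$ (Proposition~\ref{prop:log}).

Section~\ref{sec:setting} defines the layers and the condition. Section~\ref{sec:dichotomy} states
the theorem, proves its upper bound and removes the floor, with the proof of the lower bound in
Appendix~\ref{app:lower}. Section~\ref{sec:certificate} derives consequences for certification and
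state tracking, and Section~\ref{sec:examples} gives examples.

\section{Setting}
\label{sec:setting}

\subsection{The selective layer}

A layer has a finite set $\Sigma$ of $m$ tokens, a compact box $\Theta$ of parameters with nonempty
interior, and a transition $T_a(\theta) \in \R^{n \times n}$ for each $a \in \Sigma$ and
$\theta \in \Theta$. It updates its state by
\[
  h_t = T_{a_t}(\theta_t)\, h_{t-1} .
\]
We include additive input terms by appending a constant coordinate to the state. The parameter
$\theta$ holds whatever a perturbation may change. This means the timescales and, if desired,
equilibria, keys or angles. The token holds what a perturbation may not change. A layer whose whole
input is continuous and perturbed has $m = 1$.

A step is a pair $(a, \theta) \in \Sigma \times \Theta$, and a run $w$ is a finite sequence of
steps, of length $|w|$. We write runs with the latest step on the left, so that the product $M(w)$
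of the transitions satisfies $M(uw) = M(u)M(w)$. The empty run has the product $I$. A factor of a
run is a set of consecutive steps. The alphabet of a run is the set of tokens in it, and a run is
over $S$ if its alphabet is contained in $S$. We make two assumptions throughout.

\begin{enumerate}
\item[(H1)] Each $T_a$ is real analytic on a connected open set $\Omega \supset \Theta$, and
  $T_a(\theta_a^{\circ}) = I$ for some $\theta_a^{\circ} \in \Omega$.
\item[(H2)] The products $M(w)$ of all runs form a bounded set.
\end{enumerate}

The point $\theta_a^{\circ}$ is a step with zero timescale, and it need not lie in $\Theta$.
Assumption (H1) holds for the exact zero-order hold of any linear system, for the
exponential-Euler step, for the rotating transitions of Mamba-3 \cite{mamba3} and for the delta
rule with or without a forget gate \cite{deltanet,gdn}. Assumption (H2) says that the state stays
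bounded, and it takes the place of the forward invariant of \cite{hm}.

We fix a norm on $\R^n$ in which every $M(w)$ has operator norm at most $1$, and we call matrices
of norm at most $1$ contractions. By (H2), one such norm is $\|h\| = \sup_w |M(w)h|$, where
$|\cdot|$ is Euclidean. The deviation of the layer is
\[
  \omega_L(\rho) = \sup \|M(w) - M(\tilde w)\| ,
\]
where $w$ and $\tilde w$ have length at most $L$, have the same tokens in the same order, and
satisfy $\|\theta_t - \tilde\theta_t\|_\infty \le \rho$ at every step. We write
$\omega_\infty = \sup_L \omega_L$ and call $\sup_{\rho > 0}\omega_L(\rho)/\rho$ the sensitivity at
length $L$. Between a floor and a ceiling, the changes of $\Delta$ and of $\log\Delta$ agree up to
constant factors, so Theorem~\ref{thm:main} holds for either measure.

\subsection{The spectral condition}

We write $r(X) = \dim\ker(I - X)$. The powers of a contraction are bounded, so for a contraction
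$r(X)$ is also the algebraic multiplicity of the eigenvalue $1$. For a nonempty
$S \subseteq \Sigma$, let $\C_S$ be the closure of the set of products $M(w)$ of runs with alphabet
exactly $S$. It is a compact semigroup, and it is closed under multiplication on either side by
the product of any run over $S$.

We call $S$ sealed if $r$ is constant on $\C_S$. The layer satisfies the \emph{spectral condition}
if every nonempty $S$ is sealed. By the continuity of eigenvalues, this is equivalent to the two
statements that
\begin{enumerate}
\item[(S1)] $r(M(w))$ depends only on the alphabet of $w$, and
\item[(S2)] for some $\gamma > 0$, no $M(w)$ has an eigenvalue $z$ with $0 < |z - 1| < \gamma$.
\end{enumerate}
Lemma~\ref{lem:structure} shows that a sealed set splits the state into a part that is conserved
exactly and two parts that decay.

\begin{lemma}[Structure of a sealed set]
\label{lem:structure}
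Let $S$ be nonempty and let $r_S$ be the maximum of $r$ on $\C_S$. The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is sealed.
\item[(ii)] Some $W \in \C_S$ satisfies $r(WM(v)) \ge r_S$ for every run $v$ over $S$.
\item[(iii)] There are subspaces $V_1 \subseteq V_2$ of $\R^n$ and an integer $N \ge 1$ such that
  $(M(v) - I)V_2 \subseteq V_1$ for every run $v$ over $S$, and every product of $N$ elements of
  $\C_S$ has norm at most $1/2$ on $V_1$ and on $\R^n/V_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (i), every $W \in \C_S$ satisfies (ii). Under (iii), each element of $\C_S$ preserves $V_1$
and $V_2$, acts as the identity on $V_2/V_1$ and has spectral radius below $1$ on $V_1$ and on
$\R^n/V_2$. Hence $r = \dim V_2/V_1$ on $\C_S$, which is (i).

Assume (ii). The set of $X$ with $r(WX) \ge r_S$ is closed, so it contains $\C_S$. The closure of
the positive powers of $W$ is a compact semigroup and therefore contains an idempotent $E$. We can
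write $E = WX$ with $X \in \C_S \cup \{I\}$, which gives $r(EM(v)E) \ge r_S$ for every $v$ over
$S$. The fixed vectors of $EM(v)E$ lie in the range of $E$, whose dimension is $r(E) \le r_S$. It
follows that $E$ has rank $r_S$ and that
\[
  EM(v)E = E \qquad \text{for every run $v$ over $S$.}
\]
Let $V_2$ be the span of the ranges of these matrices $M(v)E$, and let $V_1 = V_2 \cap \ker E$.
Then $V_2$ is invariant, and the identity gives $E(M(v) - I)V_2 = 0$. This is the inclusion in
(iii). Since $V_2$ is the direct sum of $V_1$ and the range of $E$, we have $\dim V_2/V_1 = r_S$.
By the maximality of $r_S$, no element of $\C_S$ has the eigenvalue $1$ on $V_1$ or on $\R^n/V_2$.

Let $\mathcal{K}$ be the compact semigroup of contractions that $\C_S$ induces on one of these two
spaces. Suppose that for every $N$ some product $X_N \cdots X_1$ of its elements has norm above
$1/2$. All partial products $X_j \cdots X_1$ then have norm above $1/2$, and for large $N$ two of
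them are arbitrarily close. In the limit we obtain $Y, Z \in \mathcal{K}$ with $YZ = Z \ne 0$. Then
$Y$ has the eigenvalue $1$, a contradiction.
\end{proof}

We take one $N$ that serves for all sealed sets.

\section{A dichotomy at every length}
\label{sec:dichotomy}

\subsection{The two-sided lemma}

In a scalar cell, an error is damped by the steps that follow it. In a general layer, part of the
error is instead made small by the steps that precede it.

\begin{lemma}[Two-sided decay]
\label{lem:decay}
Let $S$ be sealed and let $D$ be a matrix with $DV_2 \subseteq V_1$. Let $u$ and $w$ be runs over
$S$ that contain $iN$ and $jN$ disjoint factors with alphabet $S$, respectively. Then
\[
  \|M(u)\,D\,M(w)\| \le (2^{1-i} + 2^{-j})\,\|D\| .
\]
\end{lemma}

\begin{proof}
Let $\|h\| = 1$. Since $M(w)$ has norm at most $2^{-j}$ on $\R^n/V_2$, we can write
$M(w)h = y + e$ with $y \in V_2$ and $\|e\| \le 2^{-j}$, and then $\|y\| \le 2$. The vector $Dy$
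lies in $V_1$, where $M(u)$ has norm at most $2^{-i}$. Hence $\|M(u)Dy\| \le 2^{1-i}\|D\|$ and
$\|M(u)De\| \le 2^{-j}\|D\|$.
\end{proof}

To apply the lemma, we read a run over $S$ from its earliest step and cut it each time that every
token of $S$ has occurred since the last cut. We call the pieces rounds of $S$. Each round consists
of a run over a proper subset of $S$, followed by a single step. The remainder after the last round
is also over a proper subset of $S$. We collect the rounds, from the earliest, into full groups of
$N$ rounds and one last group that holds what is left.

\subsection{The layer theorem}

Let $\Lambda$ be a Lipschitz constant of all the maps $T_a$ on $\Theta$.

\begin{theorem}[Dichotomy]
\label{thm:main}
Consider a layer that satisfies (H1) and (H2).
\begin{enumerate}
\item[(A)] If the spectral condition holds, then $\omega_\infty(\rho) \le (16N)^m \Lambda\rho$ for
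  every $\rho > 0$.
\item[(B)] If it fails, there is a constant $C$ such that $\omega_L(C/\log L) > 1/2$ for all
  sufficiently large $L$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (A)]
Let $\mathcal{D}_a$ be the linear span of the matrices $T_a(\theta) - I$ with $\theta \in \Theta$.
For a sequence of tokens we put
\begin{equation}
\label{eq:kappa}
  \kappa(a_L, \dots, a_1) = \sum_{t=1}^{L} \sup \|M(u)\,D\,M(w)\| ,
\end{equation}
where the supremum is over $D \in \mathcal{D}_{a_t}$ with $\|D\| \le 1$, runs $u$ with tokens
$a_L, \dots, a_{t+1}$ and runs $w$ with tokens $a_{t-1}, \dots, a_1$. Because all products are
contractions, $\kappa$ is subadditive under concatenation, and it is at most $1$ for a single
token. Let $K_j$ be its supremum over sequences with at most $j$ distinct tokens, so that
$K_0 = 0$.

Take a sequence whose alphabet $S$ has $j$ elements, and suppose that it has $q$ full groups. Each
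of its $q + 1$ groups has $\kappa \le N(K_{j-1} + 1)$. In a term of~\eqref{eq:kappa}, the product of
$D$ with the other steps of its own group maps $V_2$ into $V_1$. Group $i$ has $i - 1$ full groups
before it and $\max(q - i, 0)$ after it, so Lemma~\ref{lem:decay} bounds $\kappa$ by
\[
  N(K_{j-1} + 1) \sum_{i=1}^{q+1} \bigl(2^{1 - \max(q-i,0)} + 2^{-(i-1)}\bigr)
  \le 8N(K_{j-1} + 1) .
\]
By induction, $K_m \le (16N)^m$. Finally, $M(w) - M(\tilde w)$ is a telescoping sum whose term $t$
has the later steps of $w$ on the left, the earlier steps of $\tilde w$ on the right, and
$T_{a_t}(\theta_t) - T_{a_t}(\tilde\theta_t)$ between them. This difference lies in
$\mathcal{D}_{a_t}$ and has norm at most $\Lambda\rho$.
\end{proof}

Appendix~\ref{app:lower} proves (B). In that case the sensitivity at a large length $L$ is at least
$(\log L)/(2C)$, and $\omega_\infty(\rho) > 1/2$ for every $\rho > 0$. Conversely, a single estimate
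$\omega_\infty(\rho_0) \le 1/2$, at any one $\rho_0 > 0$, already forces the structure of
Lemma~\ref{lem:structure} for every set of tokens. For $m = 1$, the theorem says that a layer is
robust at every length exactly when, apart from a conserved part $V_2/V_1$ that no parameter
affects, it forgets at a uniform exponential rate.

\subsection{Removing the floor}

We call the steps of a layer convex if $\theta = (g, \xi)$ and
\begin{equation}
\label{eq:convex}
  T_a(g, \xi) = (1 - g)\,I + g\,P_a(\xi), \qquad 0 < \glo \le g \le \ghi \le 1 .
\end{equation}
The weight $g$ plays the role of $1 - e^{-\Delta}$, and $\xi$ holds the other parameters, if there
are any. In the cell of \cite{hm}, $P_a(\xi)$ replaces the state by the equilibrium. Here it can be
any analytic family of matrices that satisfies (H2). We say that two runs with the same tokens are
$\rho$-close on the log scale if $|\log g_t - \log\tilde g_t| \le \rho$ and
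$\|\xi_t - \tilde\xi_t\|_\infty \le \rho$ for every $t$. For $g = 1 - e^{-\Delta}$ we have
$d\log g/d\log\Delta = \Delta/(e^{\Delta} - 1) < 1$, so a bound $\rho$ on the change of $\log\Delta$
gives the same bound on the change of $\log g$. This is a form of the ratio lemma of \cite{hm}.

\begin{proposition}[The floor has no effect]
\label{prop:floor}
Let the steps be convex and let $\rho \le \log(\ghi/\glo)$. Consider the supremum of
$\|M(w) - M(\tilde w)\|$ over pairs of length at most $L$ that are $\rho$-close on the log scale.
It is the same for weights in $(0, \ghi]$ as for weights in $[\glo, \ghi]$.
\end{proposition}

\begin{proof}
Take a pair with weights in $(0, \ghi]$ and put $p_t = \max(g_t, \tilde g_t)/\ghi$. Then
\[
  T_{a_t}(g_t, \xi_t) = (1 - p_t)\,I + p_t\,T_{a_t}(g_t/p_t, \xi_t),
\]
and the same holds for the perturbed step. Both rescaled weights lie in
$[e^{-\rho}\ghi, \ghi]$, and their ratio is unchanged. Independently for each $t$, we keep the
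rescaled step in both runs with probability $p_t$ and otherwise delete it from both. The difference
$M(w) - M(\tilde w)$ is the expectation of the difference for this random pair, whose weights lie
in $[\glo, \ghi]$.
\end{proof}

\begin{corollary}[The criterion without a floor]
\label{cor:floor}
For convex steps with a given $\ghi$, the spectral condition does not depend on the choice of
$\glo \in (0, \ghi)$. It holds if and only if there is a constant $C$ such that
$\|M(w) - M(\tilde w)\| \le C\rho$ for all $\rho$ and all pairs, of any length and with weights in
$(0, \ghi]$, that are $\rho$-close on the log scale.
\end{corollary}

\begin{proof}
Every step with $g \le \ghi$ is an average of $I$ and a step with $g = \ghi$, so one norm serves
for all floors. Since $|g - \tilde g| \le |\log g - \log\tilde g|$, the condition for one floor
gives the bound by Theorem~\ref{thm:main}(A) and Proposition~\ref{prop:floor}. For
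$\rho > \log(\ghi/\glo)$ we use the trivial bound $2$. The bound in turn excludes the conclusion of
Theorem~\ref{thm:main}(B) for every floor.
\end{proof}

\section{From the theorem to a certificate}
\label{sec:certificate}

The constant in Theorem~\ref{thm:main}(A) is crude. We now show that the exact worst case over all
lengths is nearly attained on short runs.

\begin{lemma}[Shortening]
\label{lem:short}
Suppose that every nonempty subset of $S$ is sealed. There is a constant $C$ such that, for
$0 < \varepsilon \le 1/2$, every run over $S$ can be reduced by deleting steps to length at most
$C\log^{|S|}(1/\varepsilon)$, while its product changes by at most $\varepsilon$.
\end{lemma}

\begin{proof}
We argue by induction on $|S|$, the empty set being trivial. Put
$j = \lceil\log_2(12/\varepsilon)\rceil$, and delete the factor $v$ that consists of all full groups
except the first $j$ and the last $j$. If $v$ is not empty, Lemma~\ref{lem:decay} with
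$D = M(v) - I$ shows that the product changes by at most $6 \cdot 2^{-j} \le \varepsilon/2$. What
remains consists of at most $J = (2j + 1)N$ single steps and at most $J$ runs over proper subsets of
$S$. We shorten each of these runs with the error $\varepsilon/(2J)$. The errors add because all
products are contractions.
\end{proof}

\begin{corollary}[A finite length suffices]
\label{cor:finite}
Under the spectral condition there is a constant $C$ such that, for all $\rho > 0$,
$0 < \varepsilon \le 1/2$ and $L \ge C\log^m(1/\varepsilon)$,
\[
  \omega_L(\rho) \le \omega_\infty(\rho) \le \omega_L(\rho) + \varepsilon\rho .
\]
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:structure}, \ref{lem:decay} and~\ref{lem:short} do not use (H1). They apply to any
assignment of a set of matrices to each token for which the products are bounded. We assign to $a$
the matrices
\[
  \begin{pmatrix} T & D \\ 0 & \tilde T \end{pmatrix},
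  \qquad T, \tilde T \in T_a(\Theta), \quad D \in \mathcal{D}_a, \quad \|D\| \le \Lambda .
\]
By the bound on~\eqref{eq:kappa}, the upper right block of a product has norm at most
$\Lambda K_m$, so the products are bounded. A limit of products with alphabet $S$ is block
triangular with diagonal blocks in $\C_S$, and its eigenvalue $1$ has multiplicity $2r_S$. Every
set is therefore sealed for this family, which does not depend on $\rho$. With
$D = (T - \tilde T)/\rho$ at every step, the upper right block of the product is
$(M(w) - M(\tilde w))/\rho$. Lemma~\ref{lem:short} and the equivalence of norms give the claim.
\end{proof}

Robustness at every length also limits what a layer can track. Assign one step to each letter of a
finite input alphabet and fix an initial state. We say that the layer recognises a language with a
margin if the states reached by its words lie at a positive distance from the states reached by all
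other words.

\begin{corollary}[State tracking]
\label{cor:tracking}
Under the spectral condition, every language recognised with a margin is definable in first-order
logic with the order relation and two variables. In particular, a layer that recognises parity with
a margin falls under case (B).
\end{corollary}

\begin{proof}
Two prefixes whose states are closer than the margin have the same accepted continuations. The
states are bounded, so the language is regular, as in Rabin's argument \cite{rabin}. If $v$ is over
the alphabet of $w$, Lemma~\ref{lem:decay} gives
$\|M(w^j v w^j) - M(w^{2j})\| \le 6 \cdot 2^{-\lfloor j/N \rfloor}$. For large $j$ these two words
are therefore interchangeable in every context. Hence the syntactic monoid satisfies
$eye = e$ whenever $e$ is the idempotent power of a product $xyz$. This identity defines the
variety $\mathbf{DA}$. By the theorem of Th\'erien and Wilke \cite{tw}, a regular language has its
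syntactic monoid in $\mathbf{DA}$ exactly when it is definable with two variables.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Layers that satisfy the condition}

\paragraph{One cell.}
The cell of \cite{hm} has convex steps with $m = 1$ and $\ghi = 1$, and $\xi$ is the equilibrium.
The eigenvalues of a nonempty product are $1$, from the constant coordinate, and
$\prod_t(1 - g_t) \le 1 - \glo$. Corollary~\ref{cor:floor} gives the cell theorem up to its
constant.

\paragraph{Damped rotations.}
Consider the exact hold of $\dot h = Ah + \beta$, where $(A, \beta)$ ranges over a box on which
$A + A^{\top}$ is negative definite. With $\varphi(z) = (e^z - 1)/z$ and $\Delta \le 1/c$, it is a
convex step with $g = c\Delta$, $\xi = (\Delta, A, \beta)$ and
$P(\xi)h = h + c^{-1}\varphi(\Delta A)(Ah + \beta)$. The linear part of $P(\xi)$ is
$I + A/c + O(c^{-2})$, whose Euclidean norm is uniformly below $1$ for a large $c$. Then (H2) and
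the spectral condition hold. A longer step is a product of equal shorter ones, so the bound of
Corollary~\ref{cor:floor} holds for all $\Delta > 0$.

\paragraph{The delta rule.}
Let each token have a unit key $k_a$ and a value $v_a$, and take convex steps with $\ghi = 1$ and
$P_a h = h - k_a(k_a^{\top}h - v_a)$. This is one column of the DeltaNet state. A forget gate on a
coordinate is the case of a coordinate key with the value $0$.

The linear parts are Euclidean contractions, and they fix every vector orthogonal to the keys of
$S$. Any other vector $h$ is left unchanged until the first step whose key is not orthogonal to it.
That step lowers $|h|^2$ by at least $\glo(k_a^{\top}h)^2$. The fixed space of every limit of linear
parts with alphabet $S$ is thus exactly the orthogonal complement of the keys of $S$.

It remains to check (H2), which is known for products of affine projections \cite{meshulam}. By the
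last paragraph of the proof of Lemma~\ref{lem:structure}, some number $N$ of rounds halves every
vector in the span of the keys of $S$. Let $U_t$ be the linear part of the steps after $t$, and let
$B_j$ be the supremum of $\sum_t |U_t k_{a_t}|$ over runs with at most $j$ distinct tokens. Summing
over groups gives $B_j \le 3N(B_{j-1} + 1)$, and $|h_t| \le |h_0| + B_m\max_a|v_a|$. The delta rule
therefore has a bound at every length with no floor, although it need not forget at all.

\subsection{A layer with logarithmic sensitivity}

Take two coordinates and two tokens $\mathsf{a}$ and $\mathsf{b}$, with convex steps,
$g \in [1/4, 1/2]$ and
\[
  P_{\mathsf{a}}(x, y) = (x, x), \qquad P_{\mathsf{b}}(x, y) = (y, 0) .
\]
Each coordinate is updated like a cell whose equilibrium is a coordinate of the state or zero. All
steps are contractions in the maximum norm.

\begin{proposition}[The logarithm is attained]
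\label{prop:log}
The sensitivity of this layer at length $L$ is of order $\log L$.
\end{proposition}

Appendix~\ref{app:log} gives the proof. After $j$ tokens $\mathsf{a}$, the difference $x - y$ is
exponentially small in $j$, and a token $\mathsf{b}$ then lowers $x$ by an amount of that order.
Changing the weights by $\rho$ changes this small loss by a factor that is exponential in $\rho j$.
Exponentially many repetitions make the change visible. The rate in Theorem~\ref{thm:main}(B) is
therefore the best possible.

\subsection{A layer that needs a floor}
\label{sec:needs-floor}

Proposition~\ref{prop:floor} can fail for steps that are not convex. Take the transitions
$e^{\Delta A_{\pm}}$ with
\[
  A_{\pm} = \begin{pmatrix} 0 & \pm 1 \\ \mp 1 & -1 \end{pmatrix}.
\]
Along either flow, $x^2 + y^2$ has the derivative $-2y^2$, and $y$ vanishes on an interval only for
the zero solution. Each step with $\Delta > 0$ thus has Euclidean norm below $1$, and the spectral
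condition holds between any floor and ceiling. Without a floor, rapid alternation approximates
$\exp(s(A_+ + qA_-))$ for all $s, q > 0$, where $q$ is the ratio of the two timescales. For $q = 1$
this matrix fixes $(1, 0)$. For $q = e^{\rho} > 1$ its generator has negative trace and positive
determinant, so it tends to $0$ as $s \to \infty$. The deviation without a floor is at least $1$
for every $\rho > 0$.

\section{Related work}
\label{sec:related}

\paragraph{Bounds on selective scans.}
The bounds of Cao et al.\ \cite{cao} and of Humphries and Midgley \cite{hm} are sufficient
conditions for layers with one fixed stable generator. Their constants are explicit and much
smaller than ours. Xie and Alanwar \cite{xie} study interval bounds for recurrences over unbounded
contexts. Chung, Choi and Kim \cite{chung} show that an affine recurrence cannot correct errors in
the directions that separate the states it tracks. Corollary~\ref{cor:tracking} is a related
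limit for errors in the transitions.

\paragraph{Products of matrices.}
Lemma~\ref{lem:structure}(iii) is a two-sided relative of the normal form of Daubechies and
Lagarias \cite{dl} for sets whose infinite products converge. Its last step is a compactness
argument of the kind used by Berger and Wang \cite{bw}. Induction on the set of factors that occur
is standard for products of projections \cite{aa,meshulam}, and the proof of (A) follows that
pattern. By the block matrices in Corollary~\ref{cor:finite}, the sensitivity is a growth rate of a
marginal switched system. Such rates can be slower than linear \cite{pj} and highly irregular
\cite{morris1}. Morris \cite{morris2} proves a dichotomy between bounded and linear growth for
finite sets in dimension two. Part (B) gives a forbidden range in every dimension for the systems
that arise from timescales. We know of no earlier form of (B) or of Lemma~\ref{lem:thin}.

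\paragraph{Probabilistic automata and branching programs.}
Rabin \cite{rabin} proved stability at every length for probabilistic automata whose transition
probabilities are all positive. Fijalkow, Gimbert and Oualhadj \cite{fgo} introduced leaks, which
are vanishing flows out of a recurrent class, to study the value~$1$ problem. A failure of (S2) is
the analogue of a leak for real matrices. The layer of Proposition~\ref{prop:log} amplifies its
leak in the way that branching programs of width three distinguish biased coins \cite{bv}, for
which Steinberger \cite{steinberger} proved the tight logarithmic bound. These results rely on
nonnegative entries.

\section{Limitations}
\label{sec:limitations}

The set of tokens is finite, and all continuous parameters are perturbed. If some continuous
parameters are held fixed, part (A) still applies, but part (B) need not. Part (B) also lets the
parameters vary freely in their box at every step. In a trained network the earlier layers may
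restrict them to a smaller set. We treat one layer in real arithmetic, and we report no
experiments.

Without a floor, our criterion is complete only for convex steps. Section~\ref{sec:needs-floor}
shows that exact holds of generators that do not commute need a different criterion, which we do
not have. We give no algorithm that decides the spectral condition for every layer, and the
constants in (B) and in Corollary~\ref{cor:finite} are not explicit. In case (B) we do not determine
the growth beyond its lower bound.

\section{Conclusion}
\label{sec:conclusion}

Under (H1) and (H2), a selective layer is robust at every length exactly when the eigenvalue $1$ of
its products is uniformly isolated and has a multiplicity fixed by the set of tokens
(Theorem~\ref{thm:main}). Every other layer has at least logarithmic sensitivity. For convex steps
a floor makes no difference, so the cell theorem extends to precisely the layers that satisfy this
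condition (Corollary~\ref{cor:floor}). It remains to find the criterion without a floor for general
exact holds, and to describe the growth rates that occur above the logarithm.

\section*{Use of generative AI}

This paper, including its proofs, was written by Claude (Anthropic), a large language model. The
proofs have not been machine-checked.

\appendix

\section{The lower bound and its proof}
\label{app:lower}

\subsection{Slow directions}

For a contraction $X$ and $1 \le j \le n$ we put
\[
  \sigma_j(X) = \min_{\dim V = j}\ \max_{h \in V,\ \|h\| = 1} \|Xh - h\| \le 2 .
\]
This measures how nearly $X$ fixes a subspace of dimension $j$. By the Courant--Fischer theorem and
the equivalence of norms, it is within constant factors of the $j$th smallest singular value of
$I - X$. If the powers of two contractions stay close, these quantities agree up to a constant
factor, even when they are very small.

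\begin{lemma}[Comparison of slow directions]
\label{lem:slow}
Let $\eta > 0$, and let $X$ and $\tilde X$ be contractions with $\|X^i - \tilde X^i\| \le 1/2$ for
all $0 \le i \le 1/(2\eta)$. Then $\sigma_j(\tilde X) \le 16\max(\sigma_j(X), \eta)$ for every $j$.
\end{lemma}

\begin{proof}
Put $s = \max(\sigma_j(X), \eta)$ and $q = \lceil 1/(2s) \rceil$. Let $A$ and $\tilde A$ be the
averages of $X^i$ and of $\tilde X^i$ over $0 \le i < q$, so that $\|A - \tilde A\| \le 1/2$. Let
$V$ attain $\sigma_j(X)$ and let $h \in V$. Since $\|X^i h - h\| \le is\|h\|$, we have
$\|Ah - h\| \le (q - 1)s\|h\|/2 \le \|h\|/4$, hence $\|\tilde Ah\| \ge \|h\|/4$. The space
$\tilde AV$ therefore has dimension $j$, and on it
\[
  \|(\tilde X - I)\tilde Ah\| = \|\tilde X^q h - h\|/q \le 4s\|h\| \le 16s\|\tilde Ah\| . \qedhere
\]
\end{proof}

\subsection{The thinning lemma}

The next lemma is the only place in the proof of (B) that uses (H1).

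\begin{lemma}[Thinning]
\label{lem:thin}
There is a $\delta \in (0, 1)$, depending only on the layer, with the following property. Let
$\Phi$ be a nonnegative polynomial of degree at most $2n$ in the entries of a matrix, and put
$F(w) = \Phi(M(w))$. Let $x$, $u$ and $y$ be runs. Suppose that $F(\tilde w) \le H F(w)$ whenever $w$
and $\tilde w$ have the same tokens and length at most $|xuy|$. Then for every integer $j \ge 0$
\[
  F(xy) \le H^{j+1}\, \delta^{-(1 - \delta)^j |u|}\, F(xuy) .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform probability measure on $\Theta$. Let $\mathcal{P}_a$ be the span of the
constant $1$ and all products of at most $2n$ entries of $T_a(\theta)$. This is a
finite-dimensional space of analytic functions on $\Omega$. A member that vanishes on $\Theta$
vanishes on $\Omega$, so $\int fg\,d\mu$ is an inner product on $\mathcal{P}_a$. Hence some
$\psi_a \in \mathcal{P}_a$ satisfies $f(\theta_a^{\circ}) = \int f\psi_a\,d\mu$ for all
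$f \in \mathcal{P}_a$, and in particular $\int\psi_a\,d\mu = 1$. We choose $\delta \in (0, 1)$ with
$\delta\psi_a \le 1$ on $\Theta$ for every $a$. Then
$d\nu_a = (1 - \delta\psi_a)\,d\mu/(1 - \delta)$ is a probability measure on $\Theta$, and
\begin{equation}
\label{eq:moments}
  \int f\,d\mu = \delta f(\theta_a^{\circ}) + (1 - \delta)\int f\,d\nu_a
  \qquad \text{for all } f \in \mathcal{P}_a .
\end{equation}

For a set $B$ of positions of $u$, let $u_B$ keep only the steps in $B$. Let $G(B)$ be the mean of
$F(xu_By)$ when the parameters of $u_B$ are drawn independently from $\mu$. Let $G^{\nu}(B)$ be the
mean when each is drawn from the measure $\nu_a$ of its token. As a function of the parameter of
one step, $F$ lies in $\mathcal{P}_a$, and the value $\theta_a^{\circ}$ deletes that step.
Applying~\eqref{eq:moments} at each position of $B$ gives
\[
  G(B) = \E\, G^{\nu}(B'),
\]
where $B'$ keeps each element of $B$ independently with probability $1 - \delta$.

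This identity has two consequences. Since $F \ge 0$, the term $B' = \emptyset$ gives
$G(B) \ge \delta^{|B|}F(xy)$. Since the hypothesis gives $G(B') \le H G^{\nu}(B')$, we also have
$\E\,G(B') \le H G(B)$. We start from the set $B_0$ of all positions, for which
$G(B_0) \le H F(xuy)$, and thin it $j$ times to obtain $B_j$. By Jensen's inequality,
\[
  H^{j+1}F(xuy) \ge \E\,G(B_j) \ge F(xy)\,\E\,\delta^{|B_j|}
  \ge F(xy)\,\delta^{(1 - \delta)^j|u|} . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(B)}

We suppose that the conclusion of (B) is false and prove the spectral condition. There are then a
sequence of lengths $L \to \infty$ and numbers $\rho_L$ with
\begin{equation}
\label{eq:hyp}
  \rho_L\log L \to \infty, \qquad \omega_L(\rho_L) \le 1/2 .
\end{equation}
From now on $L$ runs through this sequence. We write $A \lesssim B$ if, for every $c > 0$, we have
$A \le L^{c}B$ for all large $L$, uniformly in the runs that appear. We may chain a bounded number
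of such relations. The letter $C$ denotes constants that do not depend on $L$ or on the runs.

By induction, it suffices to show that a nonempty set $S$ is sealed when all its nonempty proper
subsets are. Put $r = r_S$. If $r = 0$ there is nothing to prove. Otherwise let $\phi(X)$ be the
vector of all minors of size $n - r + 1$ of $I - X$, which vanishes exactly when $r(X) \ge r$. By
the Cauchy--Binet formula, $|\phi(X)|$ is within constant factors of the product of the
$n - r + 1$ largest singular values of $I - X$. Hence
\begin{equation}
\label{eq:minors}
  C^{-1}\prod_{j=r}^{n}\sigma_j(X) \le |\phi(X)| \le C\prod_{j=r}^{n}\sigma_j(X) .
\end{equation}
We put
\[
  \eta = L^{-1/(4n^2)}, \qquad F(w) = |\phi(M(w))|^2 + \eta .
\]
The first four steps show that several changes of a run raise $F$ by less than any power of $L$.
The last two apply these changes to a run on which $F$ is of order $\eta$.

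\paragraph{Step 1: changing the parameters.}
\emph{There is an $H \lesssim 1$ such that $F(\tilde w) \le HF(w)$ for all runs with the same tokens
and length at most $2\sqrt{L}$.}

Since $\Theta$ is convex, we can pass from $w$ to $\tilde w$ in
$s = \lceil\operatorname{diam}\Theta/\rho_L\rceil$ perturbations of size at most $\rho_L$.
By~\eqref{eq:hyp}, $s = o(\log L)$. Repeating one of these runs at most $1/(2\eta)$ times gives a
run of length at most $L$, so Lemma~\ref{lem:slow} applies to each perturbation. Hence
$\sigma_j(M(\tilde w)) \le 16^{s}(\sigma_j(M(w)) + \eta)$. With~\eqref{eq:minors} and
$\sigma_j \le 2$, this gives the claim with $H = C\,16^{2ns}$.

\paragraph{Step 2: deleting a short factor.}
\emph{For each fixed $C_0$, we have $F(xy) \lesssim F(xuy)$ whenever $|u| \le C_0\log L$ and
$|xuy| \le 2\sqrt{L}$.}

By Step~1 and Lemma~\ref{lem:thin}, the ratio of the two sides is at most
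$H^{j+1}L^{C_0(1 - \delta)^j\log(1/\delta)}$. A large fixed $j$ makes the exponent of $L$ as small as
we wish, and $H^{j+1} \lesssim 1$ for each fixed $j$.

\medskip
We call a set $R$ of tokens removable if $F(xy) \lesssim F(xuy)$ whenever $u$ is over $R$ and
$|xuy| \le \sqrt{L}$. The empty set is removable.

\paragraph{Step 3: replacing a few rounds by any run.}
\emph{Let $R \subseteq S$ be nonempty, and suppose that its proper subsets are removable. There is
an integer $d \ge 1$ with the following property. If $u_1$ and $u_2$ each consist of $d$ rounds of
$R$, and $v$ is a run over $R$ of any length, then}
\begin{align}
  F(xvy) &\lesssim F(xu_1y) && \text{when } |xu_1y| \le \sqrt{L}, \label{eq:one}\\
  F(xvzvy) &\lesssim F(xu_1zu_2y) && \text{when } |xu_1zu_2y| \le \sqrt{L}. \label{eq:two}
\end{align}

Let $\pi(X)$ be the vector of all monomials of degree at most $n$ in the entries of $X$. We choose
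finitely many runs $b_i$ over $R$ such that the vectors $\pi(M(b_i))$ form a basis for the span of
all $\pi(M(v))$ with $v$ over $R$. Let $d \ge 1$ bound their lengths. By (H2), the coefficients of
$\pi(M(v))$ in this basis are bounded, whatever the length of $v$. For fixed $U$ and $W$, the
vector $\phi(UXW)$ is linear in $\pi(X)$. Therefore
\[
  F(xvy) \le C\max_i F(xb_iy), \qquad F(xvzvy) \le C\max_{i,l}F(xb_izb_ly) .
\]
It remains to turn $d$ rounds into a given $b_i$. For each $t \le |b_i|$, we mark a step in round
$t$ whose token is that of step $t$ of $b_i$. The unmarked steps form at most $3d$ factors, each a
single step or a run over a proper subset of $R$. We delete them one at a time, by Step~2 and by
removability, and then give the marked steps the parameters of $b_i$, by Step~1. None of these
changes increases the length. Doing this once proves~\eqref{eq:one}, and doing it twice
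proves~\eqref{eq:two}.

\paragraph{Step 4: deleting a long factor.}
\emph{Every proper subset $R$ of $S$ is removable.}

We argue by induction on $|R|$, so that Step~3 applies to $R$. We cut $u$ into rounds of $R$ and
delete the remainder, which is over a proper subset of $R$. If fewer than $2d$ rounds are left, we
delete them one at a time, by Step~2 and the induction hypothesis. Otherwise what is left has the
form $u_1zu_2$, where $u_1$ and $u_2$ have $d$ rounds each and $z$ is over $R$.

Let $v$ consist of $N\lceil\log_2(1/\eta)\rceil$ rounds, each of which contains every token of $R$
once. Its length is $O(\log L)$. Since $R$ is sealed, Lemma~\ref{lem:decay} with $D = M(z) - I$
gives $\|M(vzv) - M(vv)\| \le 6\eta$. The polynomial $|\phi|^2$ is Lipschitz on the contractions and
$F \ge \eta$, so $F(xvvy) \le C F(xvzvy)$. Step~2 and~\eqref{eq:two} now give
\[
  F(xy) \lesssim F(xvvy) \lesssim F(xvzvy) \lesssim F(xu_1zu_2y) \lesssim F(xuy) .
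\]

\paragraph{Step 5: a short run with $r$ slow directions.}
\emph{For large $L$ there is a run $z$ with alphabet $S$, length at most $L^{1/3}$ and
$\sigma_r(M(z)) \le 3\eta$.}

Choose $Y \in \C_S$ whose fixed space $V$ has dimension $r$. There is an integer
$q \le C\eta^{-n^2} = CL^{1/4}$ such that any $q + 1$ contractions include two at distance at most
$\eta$. We take a run $y$ with alphabet $S$ whose product is so close to $Y$ that
$\|M(y)^q - Y^q\| \le 1/2$. Then $\|M(y^q)h\| \ge \|h\|/2$ for $h \in V$.

The run $y^q$ has at least $q$ rounds of $S$. Let $Z_i$ be the product of its earliest $i$ rounds,
for $0 \le i \le q$. The later steps are contractions, so $\|Z_ih\| \ge \|h\|/2$ on $V$. We choose
$i < j$ with $\|Z_j - Z_i\| \le \eta$, and let $z_0$ consist of the rounds $i + 1, \dots, j$. For
$h \in V$ we have $\|(M(z_0) - I)Z_ih\| \le \eta\|h\| \le 2\eta\|Z_ih\|$. Since $Z_iV$ has dimension
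$r$, it follows that $\sigma_r(M(z_0)) \le 2\eta$.

In each round of $z_0$ we keep one occurrence of every token of $S$. The other steps form at most
$mq$ factors, each over a proper subset of $S$. We shorten each of them by Lemma~\ref{lem:short},
with the error $\eta/(mq)$. The resulting run $z$ has alphabet $S$ and length
$O(L^{1/4}\log^m L)$, and $\|M(z) - M(z_0)\| \le \eta$.

\paragraph{Step 6: the limit.}
By Step~4, Step~3 applies with $R = S$. Let $d$ be the integer that it gives. The run $z^{d+1}$ has
length at most $\sqrt{L}$ for large $L$, and $\sigma_r(M(z^{d+1})) \le 3(d + 1)\eta$. Hence
$F(z^{d+1}) \le C\eta$ by~\eqref{eq:minors}. We write $z^{d+1} = x_Lu_1$, where $u_1$ consists of the
earliest $d$ rounds of $S$. These rounds lie within the earliest $d$ copies of $z$, so $x_L$ has
alphabet $S$. By~\eqref{eq:one}, every run $v$ over $S$ satisfies
\[
  |\phi(M(x_L)M(v))|^2 \le F(x_Lv) \lesssim \eta = L^{-1/(4n^2)} .
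\]
The left-hand side therefore tends to $0$. Let $W \in \C_S$ be a limit point of the matrices
$M(x_L)$. Then $\phi(WM(v)) = 0$, that is, $r(WM(v)) \ge r_S$, for every run $v$ over $S$. This is
statement (ii) of Lemma~\ref{lem:structure}, so $S$ is sealed. \qed

\section{Proof of Proposition~\ref{prop:log}}
\label{app:log}

Fix $g = 1/2$ in both tokens. The products $T_{\mathsf{b}}T_{\mathsf{a}}^{\,j}$ tend to the map
$(x, y) \mapsto (x, x/2)$, which has the eigenvalue $1$. The nonnegative matrix
$(T_{\mathsf{b}}T_{\mathsf{a}})^2$ maps $(1, 1)$ to $(7/8, 3/8)$, so it has norm below $1$. The set
$\{\mathsf{a}, \mathsf{b}\}$ is therefore not sealed, and Theorem~\ref{thm:main}(B) gives the lower
bound.

For the upper bound, it suffices to show that
$\sum_t g_t\|\partial M(w)/\partial g_t\| = O(\log L)$ for every run $w$ of length $L \ge 2$. We
bound this sum for one coordinate of the final state, starting from $(1, 0)$ or from $(1, 1)$,
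which form a basis. Both kinds of step preserve $1 \ge x_t \ge y_t \ge 0$. We put
$d_t = x_t - y_t$ and let $(p_t, q_t)$ be the relevant row of the product of the steps after $t$.
This row is nonnegative with sum at most $1$. With $\chi_t = 1$ on the steps $\mathsf{b}$ and
$\chi_t = 0$ on the steps $\mathsf{a}$, we have
\begin{align*}
  d_t &= (1 - g_t)d_{t-1} + \chi_tg_ty_{t-1}, & x_{t-1} - x_t &= \chi_tg_td_{t-1},\\
  q_{t-1} &= (1 - g_t)q_t + \chi_tg_tp_t, & (p_t + q_t) - (p_{t-1} + q_{t-1}) &= \chi_tg_tq_t .
\end{align*}
A step $\mathsf{b}$ contributes $g_t(p_td_{t-1} + q_ty_{t-1})$ to the sum. By the two identities on
the right, these contributions add up to at most $2$.

A step $\mathsf{a}$ contributes $g_tq_td_{t-1}$. Put $\alpha_0 = d_0$ and
$\alpha_s = \chi_sg_sy_{s-1}$ for $s \ge 1$, and for $0 \le s < u \le L$ put
\[
  c_{su} = \alpha_s\,\chi_ug_u\prod_{s < j < u}(1 - g_j) .
\]
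Then $\sum_{s < u}c_{su} = \sum_u\chi_ug_ud_{u-1} \le 1$ and $c_{su} \le (3/4)^{u-s-1}$. We unroll
the two recursions on the left. The terms that come from $q_L$ add up to at most
$\sum_tg_t\prod_{j > t}(1 - g_j) \le 1$. Each other term has $s < t < u$ and is at most
$c_{su}\,g_t/(1 - g_t) \le c_{su}$. For every integer $K \ge 1$ we thus have
\[
  \sum_t g_tq_td_{t-1} \le 1 + \sum_{s < u}(u - s)\,c_{su} \le 1 + K + L^3(3/4)^{K} .
\]
The choice $K = \lceil 11\log L\rceil$ makes the right-hand side $O(\log L)$. \qed

\end{document}
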